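# How Many Hidden Units Carry the Signal? A Saturation Law for SGD with Stochastic Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide layer tolerates rounding because the errors of its many units average out. We ask whether training with stochastic rounding (SR) keeps the signal spread over those units. We train both layers of a linear network of width $M$ by online SGD with noisy labels, in the small-learning-rate limit. In exact arithmetic, the effective width of the trained network is about $M/3$. With unbiased SR of the backward features, it saturates. Its reciprocal has long-run average $1/M+(1-1/M)/K$ to within 3%, uniformly in $M$, where $K$ is an explicit function of the data. This holds at every finite precision above a width-independent threshold, so extra training bits do not remove the effect. Wide networks develop outlier units, and the cost of rounding them at test time stops decreasing with width. Forward rounding alone causes no saturation. When the scale of the grid is randomized, we also identify the high-precision distribution of the signal over units: it is Dirichlet.

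## 1 Introduction

Stochastic rounding is used in low-precision training because it preserves expected values (Gupta et al., 2015). For least squares, rounding the forward and backward copies of a feature independently makes the whole gradient unbiased (Zhang et al., 2017). Wang and Mahoney (2026) prove scaling laws for this algorithm in a two-layer linear network with a frozen random first layer. At constant learning rate, every rounding term in their laws carries a factor $1/M$. That factor appears because a random layer divides the feature variance almost evenly among its $M$ units.

A trained layer need not do so. Rotating the hidden layer leaves the network function unchanged, and exact SGD commutes with these rotations. Results on the implicit bias of exact SGD (Blanc et al., 2020; Li et al., 2022; Ziyin et al., 2024) therefore cannot select a hidden basis. Rounding acts coordinate by coordinate and breaks the symmetry. This raises a question:

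> *When the first layer is also trained, over how many hidden units does stochastic rounding spread the signal?*

We answer it with a two-sided law. Floating-point noise is proportional to the size of a unit, which drives the sizes apart. Refitting the data after each error penalizes large units. Both effects are proportional to the rounding variance, so the precision cancels from their balance.

**Summary of main contributions.**

- **A saturation law** (Section 3.1). We determine the long-run effective width within 3%, for every width, input covariance and target. It is capped at about an explicit number $K$.
- **The full distribution and power-law exponents** (Sections 3.2–3.3). With a randomized grid scale, the variance shares of the units approach a Dirichlet law. For power-law data, rounding either equalizes the units or worsens the width exponent, depending on the target.
- **Where, when and how many bits** (Section 4). Backward rounding causes saturation, after a time at most logarithmic in width. Occasionally sharing the forward and backward copies prevents it. Adding bits does not.

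Appendix A discusses related work, and Appendices B–D contain the proofs.

## 2 Model setup

**Data and network.** Let $x\sim N(0,\Sigma)$ in $\mathbb R^d$, with $\Sigma\succ0$. The label is $y=\theta^\top x+\epsilon$, where $\theta\ne0$ is fixed and $\epsilon\sim N(0,\sigma^2)$ is independent, with $\sigma>0$. The predictor is $v^\top Sx$, of width $M\ge2$. Write $W=(v,S)\in\mathbb R^{M\times(d+1)}$, with rows $w_i=(v_i,s_i)$, and set
$$
G=S\Sigma S^\top,\qquad L(W)=\tfrac12\|S^\top v-\theta\|_\Sigma^2,\qquad \Gamma=\{L=0\}.
$$
Here $\|s\|_\Sigma^2=s^\top\Sigma s$. We use $|\cdot|$ for Euclidean and Frobenius norms.

**Stochastic rounding.** The grid is $\{0\}\cup\{\pm2^e(1+k2^{-p}):e,k\in\mathbb Z,\ 0\le k<2^p\}$, or any fixed dilation of it. The operator $Q_p$ rounds each coordinate independently and without bias to a neighboring grid point. Put $q=4^{-p}$ and $\nu_p(x)=\operatorname{Var}Q_p(x)\le qx^2/4$. Let $m_p(g)=\mathbb E\nu_p(\sqrt g\,\mathsf n)$ for $\mathsf n\sim N(0,1)$. Lemma B.1 of Wang and Mahoney (2026) gives, with absolute constants,
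$$
m_p(g)\asymp qg,\qquad \mathbb E[\nu_p(s^\top x)xx^\top]\asymp q\|s\|_\Sigma^2\,\Sigma. \tag{1}
$$
The second comparison is in the positive semidefinite order.

**The SGD training algorithm.** Start from $v_0=0$ and $S_0$ with independent $N(0,1/M)$ entries. Each step draws $B$ fresh samples and updates both layers simultaneously:
$$
r_\ell=a_\ell^\top v-y_\ell,\qquad
v\leftarrow v-\frac\eta B\sum_\ell r_\ell b_\ell,\qquad
S\leftarrow S-\frac\eta B\sum_\ell r_\ell\,vx_\ell^\top. \tag{2}
$$
The forward copy $a_\ell$ and backward copy $b_\ell$ are each either $Sx_\ell$ or an independent draw of $Q_p(Sx_\ell)$. This gives four modes: exact, forward-only, backward-only and joint. Without the update of $S$, (2) is the algorithm of Wang and Mahoney.

In the joint mode we also allow *sharing*: independently for each sample, set $b_\ell=a_\ell$ with probability $\gamma\eta/B$. The default is $\gamma=0$, for which the gradient is unbiased.

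Rescaling $x,y,W$ and $\eta$ changes (2) only by dilating the grid. We therefore choose units in which $\operatorname{tr}\Sigma=\|\theta\|_\Sigma=1$.

**Effective width.** Define the rounding sensitivity and the variance shares by
$$
\mathcal I(W)=\sum_i v_i^2G_{ii},\qquad \Pi_i=G_{ii}/\operatorname{tr}G .
$$
Rounding the features at test time, at any precision $p'\ge0$, increases the prediction risk by
$$
\tfrac12\sum_i v_i^2m_{p'}(G_{ii})\asymp4^{-p'}\mathcal I(W). \tag{3}
$$
On $\Gamma$, the triangle inequality gives $1\le\sum_i|v_i|\sqrt{G_{ii}}$, so $\mathcal I\ge1/M$. If $k$ identical units carry the whole signal, then $\mathcal I=1/k$. We call $1/\mathcal I$ the *effective width*.

## 3 Saturation laws for stochastic-rounding SGD

Put $\mathcal N=2+\|\Sigma^{-1}\|+(1+\gamma)/\sigma^2$. Throughout we assume
$$
p\ge C_0\log\mathcal N, \tag{4}
$$
where $C_0$ is a sufficiently large absolute constant. Constants $c,C$ lie between fixed absolute powers of $\mathcal N$. In particular, they do not depend on $M,p,B$ or time.

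We first specify the small-learning-rate limit.

**Proposition 1 (Limit of SGD).** *In each mode there is a nonexploding diffusion $W(t)$ on $\Gamma$ with the following property. Fix $t>0$ and a locally bounded measurable $\varphi$ that is continuous near $\Gamma$. With $T=\lceil2Bt/(\sigma^2\eta^2)\rceil$, as $\eta\to0$,*
$$
\frac1T\sum_{u<T}\varphi(W_u)\ \Longrightarrow\ \mathcal A_t\varphi:=\frac1t\int_0^t\varphi(W(s))\,ds .
$$

All four modes thus learn the target. They differ in how they represent it.

### 3.1 Main result for general data

Define
$$
\chi=|\theta|^2\ge1,\qquad \kappa=\frac1{1+\chi},\qquad \Xi=\theta^\top\Sigma(\Sigma+4\kappa I)^{-1}\theta,
$$
$$
K=\chi-3+\frac4{1+\Xi}+\frac{\gamma(1+\chi)}{\sigma^2}. \tag{5}
$$
In the original units, $\chi=\operatorname{tr}\Sigma\,|\theta|^2/\|\theta\|_\Sigma^2$. Jensen's inequality gives $\Xi\le\chi/(1+4\kappa\chi)\le\chi/3$. Hence, for $\gamma=0$,
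$$
\max\{1,\chi/2\}\le\frac{\chi^2+3}{\chi+3}\le K\le\chi+1. \tag{6}
$$

**Theorem 2 (Saturation law).** *Consider backward-only or joint rounding under (4). For every $M\ge2$, almost surely, for all sufficiently large $t$,*
$$
\frac1M+\frac{0.97}{K}\Big(1-\frac1M\Big)
<\mathcal A_t\mathcal I<
\frac1M+\frac{1.03}{K}\Big(1-\frac1M\Big). \tag{7}
$$
*The lower bound holds for $\mathbb E\mathcal A_t\mathcal I$ whenever $t\ge C4^p\log M$. Both statements remain true with $\sum_i\Pi_i^2$ in place of $\mathcal I$.*

By Proposition 1, the SGD average satisfies (7) with probability tending to one as first $\eta\to0$ and then $t\to\infty$.

For isotropic inputs and $\gamma=0$,
$$
K=\frac{(d+1)^3}{(d+1)^2+4d}.
$$
However wide the network is, about $d$ units' worth of width remains. Since $\max_i\Pi_i\ge\sum_i\Pi_i^2$, the currently largest unit has, on time average, at least $0.97M/K$ times the mean feature variance.

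### 3.2 Special case: randomized grid scale

The 3% margin arises because $m_p(g)/g$ oscillates slightly with $\log g$. The oscillation disappears if each number $x$ is rounded to $2^{-\mathsf u}Q_p(2^{\mathsf u}x)$, with a fresh uniform $\mathsf u\in[0,1]$.

**Theorem 3 (Dirichlet law).** *With randomized scale, the constants $0.97$ and $1.03$ in (7) can be replaced by $1\mp C4^{-p/3}$. Fix also $d\ge2$, $M$, and a continuous function $\varphi$ on the simplex. There are deterministic numbers $\epsilon_p\to0$ as $p\to\infty$ such that, almost surely,*
$$
\limsup_{t\to\infty}\big|\mathcal A_t\varphi(\Pi)-\mathbb E\varphi(\Pi_*)\big|\le\epsilon_p,
\qquad
\Pi_*\sim\operatorname{Dirichlet}\Big(\frac{K-1}M,\dots,\frac{K-1}M\Big).
$$

### 3.3 Width scaling for power-law data

Take $\Sigma=\operatorname{diag}(\lambda_j)$ with $\lambda_j\asymp j^{-a}$ and $\lambda_j\theta_j^2\asymp j^{-b}$, where $a,b>1$. Let $d\asymp M$, $\sigma\asymp1$ and $\gamma=0$. Condition (4) then asks for a number of bits of order $\log M$. By (6), $K\asymp\sum_{j\le d}j^{a-b}$, and Theorem 2 gives Table 1.

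**Table 1.** Long-run sensitivity with backward rounding. In exact arithmetic its mean is $3/(M+2)$ in every row (Proposition 4).

| Target | Sensitivity $\mathcal I$ |
|---|---|
| $b<a$ | $(1+o(1))/M$ |
| $a\le b<a+1$ | $\asymp M^{-(a+1-b)}$ |
| $b=a+1$ | $\asymp1/\log M$ |
| $b>a+1$ | $\asymp1$ |

The first row is the range of exponents studied by Wang and Mahoney. There, rounding drives the sensitivity asymptotically to its smallest possible value, one third of that reached by exact training. For $b>a$, rounding worsens the width exponent.

## 4 Implications for low-precision training

### 4.1 Where: forward, backward and shared rounding

Which rounded copy causes saturation? The next result rules out the forward copy.

**Proposition 4 (Exact backward features).** *In the exact mode, $\mathcal I(W(t))\to\sum_i\mathbf u_i^4$, where $\mathbf u$ is uniform on the unit sphere of $\mathbb R^M$. This limit has mean $3/(M+2)$. In the forward-only mode, $\mathbb E\limsup_t\mathcal A_t\mathcal I\le C/M$.*

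The backward copy is never used at test time, yet rounding it determines the test-time error (3). The value $3/(M+2)$ equals $1/M+(1-1/M)/K$ at $K=1+M/2$. Up to the margin in (7), backward rounding therefore helps when $M<2(K-1)$ and hurts when $M>2(K-1)$.

Sharing removes the harm. Taking $\gamma=\sigma^2M/(1+\chi)$, with $p$ satisfying (4) for this $\gamma$, gives $K\ge M$ and long-run sensitivity at most $2.03/M$. The required fraction of shared samples tends to zero with $\eta$.

### 4.2 When, and with how many bits

For $\gamma=0$, the cap $K$ does not depend on the precision, batch size or label-noise level. Precision enters through the time scale: the floor is reached in expectation within $C4^pB\log M/(\sigma^2\eta^2)$ steps.

Thus the limits of long training and high precision do not commute. For fixed data and large $M$, their sensitivities differ by a factor of about $M/(3K)$.

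## 5 Conclusion

Unbiased rounding leaves the learned function unchanged in the limit, but it changes how the hidden units share that function. In the linear model, the resulting effective width has an explicit cap.

The results take $\eta\to0$ first, and we do not quantify how small $\eta$ must be in terms of $M$ and $p$. We have not computed $C_0$, so no claim is made for training with only a few mantissa bits. Several outputs, nonlinear networks and experiments are left open.

## A Related work

**Implicit bias of noise.** The diffusion limit follows the method of Katzenberger (1991) and Li et al. (2022); see also Shalova et al. (2024). That label noise decreases the Hessian trace is due to Blanc et al. (2020) and Li et al. SGD noise also balances layers (Ziyin et al., 2024), lowers rank (Varre et al., 2024), and attracts networks to simpler subnetworks (Chen et al., 2023). Pashakhanloo and Koulakov (2023) find that SGD rotates a linear representation within a fixed column space. Our question concerns the motion of that space, which rounding creates.

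**Outliers and equalization.** Elhage et al. (2023) test floating-point error as a cause of transformer outliers and instead point to Adam. Our result concerns a different model and very long training, so it does not contradict theirs. The quantity $M\sum_i\Pi_i^2$ is the kurtosis that He et al. (2024) use to measure outliers. The bias from sharing resembles the dropout penalty, whose equalizing effect was proved by Mianjy et al. (2018).

**Replicator dynamics.** The process in Appendix D.4 is a stochastic replicator equation (Fudenberg and Harris, 1992). Dirichlet stationary laws for such equations are known (Hofbauer and Imhof, 2009). Our corrected coordinates use the perturbed-test-function idea of Papanicolaou et al. (1977). The new steps are the reduction from rounded SGD, the formula for $K$, and estimates that hold uniformly in width over infinite time.

## B Stochastic rounding and the limiting diffusion

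This appendix bounds the oscillation of the rounding variance and proves Proposition 1.

On $\Gamma$, the symbol $O(x)$ denotes a quantity bounded by $C|W|^kx$, with $k$ absolute. Since $|v||S|\ge|\theta|\ge1$, we have $|W|\ge1$ and $1/|v|=O(1)$. The proofs require finitely many conditions of the form $q\le c$. These determine $C_0$ in (4).

### B.1 The rounding variance

**Lemma B.1.** *There is $c_p\asymp q$ such that $f=m_p/c_p$ satisfies, for all $g>0$,*
$$
|f(g)/g-1|\le\iota_0:=0.005,\qquad |f'(g)-1|\le\iota_1:=0.021 .
$$
*With randomized scale, the rounding variance is exactly $c_px^2$, so we may take $\iota_0=\iota_1=0$.*

*Proof.* Write $\nu_p(x)=x^2\phi_p(\log_2|x|)$, where $\phi_p\ge0$ is Lipschitz and 1-periodic. Set $c_p=\int_0^1\phi_p$. The last claim is then immediate.

Let $\varpi=\pi/\ln2$. The Fourier expansion of $\phi_p$ gives
$$
f(g)=\sum_{k\in\mathbb Z}\frac{\widehat\phi_p(k)}{c_p}\,E_k\,g^{1+\mathrm ik\varpi},
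\qquad E_k=\mathbb E|\mathsf n|^{2+2\mathrm ik\varpi}.
$$
The Gamma-function formula for Gaussian moments gives
$$
|E_k|^2=\frac{1+4k^2\varpi^2}{\cosh(\pi k\varpi)},\qquad \sum_{k\ne0}|E_k|<0.02095 .
$$
For the undilated grid, $4^p\nu_p$ is bounded on $[1,2]$ and has mean $1/6$ on each cell. Hence $4^p\phi_p(t)$ converges weakly to $4^{-t}/6$ on $[0,1]$. It follows that $c_p\asymp q$ and $\widehat\phi_p(k)/c_p\to(1+\mathrm ik\varpi)^{-1}$. These ratios have modulus at most one, and dilation changes only their phases. Since $|1+\mathrm i\varpi|>4.6$, dominated convergence proves both bounds for $p$ above an absolute threshold. ∎

### B.2 The gradient-flow limit map

Let $e_0$ be the first basis vector of $\mathbb R^{d+1}$, and put
$$
X(g)=\begin{pmatrix}0&g^\top\\ g&0\end{pmatrix},\qquad e=S^\top v-\theta,\qquad H=|v|^2I+S^\top S .
$$
Gradient flow is $\dot W=-WX(\Sigma e)$, and along it $\dot e=-H\Sigma e$. It conserves $\mathsf C=SS^\top-vv^\top$ (Du et al., 2018). Define
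$$
J=|v|^4+|S^\top S|^2=|\mathsf C|^2+2|S^\top v|^2\asymp|W|^4 .
$$
This identity shows that trajectories are bounded.

On $\{L<1/2\}$, the norm $|S^\top v|$ stays bounded below along a trajectory, and hence so does $|v|$. Thus $e$ decays exponentially and the flow has a limit $\Phi(W)\in\Gamma$. The set $\Gamma$ is a manifold of codimension $d$ on which $\nabla^2L$ has rank $d$. For a smooth loss with such a manifold of minimizers, the limit map is smooth on its basin (Falconer, 1983).

The flow from $W_0$ enters $\{L<1/2\}$ almost surely, since $S_0\Sigma\theta\ne0$. It multiplies $W_0$ on the right by an invertible matrix, so all rows of $\Phi(W_0)$ are nonzero.

**Lemma B.2.** *For $W\in\Gamma$ and $\Delta=(\Delta_v,\Delta_S)$, put $g_\Delta=H^{-1}(S^\top\Delta_v+\Delta_S^\top v)$. Then*
$$
\partial\Phi[\Delta]=\Delta-WX(g_\Delta),\qquad
\tfrac12\partial^2\Phi[\Delta,\Delta]=-\Delta X(g_\Delta)+W\,O(|\Delta|^2),
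$$
*where the last factor is a $(d+1)\times(d+1)$ matrix. Moreover,*
$$
\partial^2\Phi:\nabla^2L=-\tfrac12\partial\Phi[\nabla\operatorname{tr}\nabla^2L].
$$

*Proof.* The flow from $W+s\Delta$ equals $(W+s\Delta)R_t$, where $\dot R=-RX(\Sigma e)$ and $R_0=I$. For small $s$, exponential decay gives $\int_0^\infty|e|\,dt=O(s|\Delta|)$. Hence $R_t-I$ and $H_t-H$ are $O(s|\Delta|)$. Integrating $\dot e=-H_t\Sigma e$ gives $\int_0^\infty\Sigma e\,dt=sg_\Delta+O(s^2|\Delta|^2)$. Therefore
$$
R_\infty=I-sX(g_\Delta)+O(s^2|\Delta|^2).
$$
Comparing powers of $s$ proves the first two identities. For the third, take the Laplacian of $\partial\Phi[\nabla L]=0$ and evaluate it on $\Gamma$. ∎

The first identity says that $\partial\Phi$ is the orthogonal projection onto the tangent space of $\Gamma$.

### B.3 Proof of Proposition 1

One sample contributes the update direction
$$
\Delta=-WX(rx)-r(b-Sx)e_0^\top. \tag{8}
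$$
Its mean is $-\nabla L+(\eta/B)\mathfrak b$, where $\mathfrak b$ has rows $-\gamma m_p(G_{ii})v_ie_0$. We define $W(t)$ by $W(0)=\Phi(W_0)$ and the generator
$$
\mathcal LF=\sigma^{-2}\big\{2\,\partial(F\circ\Phi)[\mathfrak b]+\mathbb E\,\partial^2(F\circ\Phi)[\Delta,\Delta]\big\}, \tag{9}
$$
where the expectation uses independent copies.

*The equation for each unit.* On $\Gamma$ we have $r=(a-Sx)^\top v-\epsilon$, so (8) splits into three uncorrelated centered terms:

- The label term $\epsilon WX(x)$ has covariance $\sigma^2\nabla^2L$.
- The forward term has the form $WX(g)$ with $\mathbb E|g|^2=O(q)$.
- The backward term acts only on $v$ and has diagonal covariance.

Applying Lemma B.2 to each gives
$$
\begin{aligned}
dw_i={}&(A+O(q))w_i\,dt+e_0\,d\delta_i-X(H^{-1}S^\top d\delta)\,w_i\\
&-\big(2\gamma\sigma^{-2}m_p(G_{ii})v_i,\ D_iH^{-1}s_i\big)\,dt .
\end{aligned} \tag{10}
$$
The matrix $O(q)$ is the same for all rows, and
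$$
A=X(\mu)-\operatorname{diag}(1,\Sigma),\qquad \mu=H^{-1}(\theta+\Sigma\theta),\qquad d\delta_i=\sqrt{D_i}\,d\mathsf B_i .
$$
The $\mathsf B_i$ are independent Brownian motions. With exact backward features, $D_i=0$. Otherwise,
$$
D_i=2\sigma^{-2}\,\mathbb E[r^2\nu_p(s_i^\top x)]=2m_p(G_{ii})(1+O(q)). \tag{11}
$$

The bound $|\nu_p'(x)|\le|x|$ makes the coefficients of (9) locally Lipschitz. It also bounds $|\nabla D_i|$ locally by a multiple of $|s_i|$. In (11), $D_i\ge cq|s_i|^2$, so $\sqrt{D_i}$ is locally Lipschitz too. The diffusion is therefore unique, and Appendix C shows that it does not explode. Each row has drift $O(|w_i|)$ and quadratic-variation rate $O(|w_i|^2)$, so no row reaches zero.

*Convergence.* Condition on $S_0$. In this paragraph and the next, constants may depend on all fixed quantities. By Gronwall's inequality, SGD follows gradient flow for $\tau/\eta$ steps, for each fixed $\tau$. Letting $\tau\to\infty$ slowly, it reaches an $o(1)$-neighborhood of $\Phi(W_0)$ in $o(\eta^{-2})$ steps. With probability tending to one it remains bounded during this phase.

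From then on, stop when $|W|>R$ or $L>1/4$. Before stopping, $|\nabla L|^2\asymp L$, and an increment has $k$th moment at most $C_k\eta^k$. Thus
$$
\mathbb E[L(W_{u+1})^2-L(W_u)^2\mid W_u]\le-c\eta L^2+C\eta^2L+C\eta^3\le C'\eta^3 .
$$
The supermartingale maximal inequality shows that $\sup_uL(W_u)\to0$ in probability over $T\asymp\eta^{-2}$ steps. The fourth-moment bound shows that the largest increment also tends to zero. Since $\partial\Phi[\nabla L]=0$, Taylor's formula gives, for smooth compactly supported $F$,
$$
\mathbb E[F(\Phi(W_{u+1}))-F(\Phi(W_u))\mid W_u]
=\frac{\sigma^2\eta^2}{2B}\big(\mathcal LF(\Phi(W_u))+o(1)\big).
$$
Here $\Phi$ is extended smoothly outside a neighborhood of the stopping region. The stopped processes are therefore tight, and each limit solves the stopped martingale problem for $\mathcal L$. Uniqueness and nonexplosion let us send $R\to\infty$. Convergence of paths implies convergence of time averages. ∎

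## C Width-independent moment bounds

This appendix shows that the network is usually close to a balanced rank-one solution. On $\Gamma$, set
$$
\varrho=|v|,\qquad Z=S-v\theta^\top/\varrho^2,\qquad \varepsilon=|\varrho-1|+|Z|+\sqrt q .
$$
Then $Z^\top v=0$. Denote the rows of $Z$ by $z_i$.

**Lemma C.1.** *The diffusion does not explode, and $\sup_t\mathbb E|W(t)|^k\le C$ for each of the finitely many absolute orders $k$ used below. If $2\le s\le14$ and $\varphi=O(\varepsilon^s)$, then*
$$
\limsup_t\mathcal A_t|\varphi|\le Cq^{s/2}\quad\text{a.s.},\qquad
\mathbb E\mathcal A_t|\varphi|\le C(q^{s/2}+1/t).
$$

*Proof.* Put $\widetilde\Sigma=\sigma^{-2}\mathbb E[r^2xx^\top]$ and $\varsigma=\operatorname{tr}\widetilde\Sigma$. Then $1\le\varsigma=O(1)$. By (1), $\widetilde\Sigma\asymp\varsigma\Sigma$ and $D_i\le Cq\varsigma G_{ii}$.

Since $\mathsf C\circ\Phi=\mathsf C$, equation (9) shows that $\mathsf C$ has drift
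$$
2(\varsigma vv^\top-S\widetilde\Sigma S^\top)-\operatorname{diag}(D_i),
$$
plus a sharing term of norm at most $Cq|W|^4$. Its martingale part is $-(v\,d\delta^\top+d\delta\,v^\top)$. On $\Gamma$ we have $J=|\mathsf C|^2+2\chi$, so
$$
\mathcal LJ\le4\big[\varsigma(\chi-|v|^4)+\theta^\top\widetilde\Sigma\theta-\operatorname{tr}(\widetilde\Sigma(S^\top S)^2)\big]+Cq\varsigma J+\mathsf S,
$$
where $\mathsf S$ is the contribution of sharing. With $\mathsf D=\operatorname{diag}(m_p(G_{ii}))$ and $\mathsf Cv=S\theta-|v|^2v$,
$$
\mathsf S=8\gamma\sigma^{-2}\,v^\top\mathsf D\,\mathsf Cv\le8\gamma\sigma^{-2}\,v^\top\mathsf DS\theta\le CqJ .
$$
Thus $\mathcal LJ\le\varsigma(C-cJ)$. The quadratic-variation rate of $J$ is at most $Cq\varsigma J^2$. For fixed $k\ge1$ and small $q$, it follows that
$$
\mathcal LJ^k\le\varsigma(C-cJ^k)\le C'-c'J^k. \tag{12}
$$
Also $J(W(0))\le|S_0|^4+2\chi$, whose moments are bounded uniformly in $M$. This proves nonexplosion and the moment bounds.

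Consequently, a martingale with quadratic-variation rate $O(1)$ is square integrable and almost surely $o(t)$. If $F\ge0$ is smooth with such a martingale part, Itô's formula gives
$$
\liminf_t\mathcal A_t\mathcal LF\ge0\quad\text{a.s.},\qquad
\mathbb E\mathcal A_t\mathcal LF\ge-\mathbb EF(W(0))/t. \tag{13}
$$
In particular, (12) gives $\limsup_t\mathcal A_tJ^k\le C$. It also shows that $J(W(t))$ grows at most linearly in $t$.

Next consider
$$
U=\operatorname{tr}\nabla^2L-2=(\varrho-\varrho^{-1})^2+\operatorname{tr}(Z\Sigma Z^\top).
$$
The term $Aw_i$ in (10) is the flow $-\frac12\nabla_\Gamma U$. The tangent vector
$$
\frac{\varrho-\varrho^{-1}}{\varrho+\varrho^{-1}}\big(v,-v\theta^\top/\varrho^2\big)+(0,Z)
$$
has squared norm at most $CU$, and the derivative of $U$ along it is $2U$. Hence
$$
cU\le|\nabla_\Gamma U|^2=O(U). \tag{14}
$$
So $\mathcal LU\le-cU+O(q)$, and $U$ has quadratic-variation rate $O(qU)$. For fixed real $k\ge1$, Young's inequality gives
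$$
\mathcal L(U+q)^k\le-c(U+q)^k+O(q^k).
$$
Finally, $\varepsilon^2\le C(U+q)$ and $|W|^2\le C(1+U)$. Therefore $|\varphi|\le C[(U+q)^{s/2}+(U+q)^{s/2+k}]$ for some absolute $k$. Applying (13) to these two powers finishes the proof. ∎

## D Proofs of the saturation laws

We first derive the drift of each unit's logarithmic share. We then control the time it spends misaligned with the other units, and average over units. Until Appendix D.5, backward features are rounded.

### D.1 Corrected amplitudes

Let $H_0=I+\theta\theta^\top$, so that $H_0^{-1}\theta=\kappa\theta$. Define $h_1$ by
$$
(\Sigma H_0+4\kappa I)h_1=(1-4\kappa)\Sigma\theta+4\kappa^2\theta. \tag{15}
$$
Multiplying by $\theta^\top(\Sigma+4\kappa I)^{-1}$ gives $(1+\Xi)\theta^\top h_1=(1-4\kappa)\Xi+\kappa(\chi-\Xi)$. Comparing with (5),
$$
\theta^\top h_1+\gamma/\sigma^2=\kappa(K-1). \tag{16}
$$
Set
$$
h=\kappa\theta+(\varrho-1)h_1,\qquad \alpha_i=v_i/\varrho+h^\top z_i,\qquad \xi_i=(\alpha_i,z_i)=\Theta(\varrho)w_i .
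$$
The matrices $\Theta,\Theta^{-1},\Theta',\Theta''$ are $O(1)$. The top left entry is $\Theta_{00}=1/\varrho-\theta^\top h/\varrho^2$. It satisfies $\Theta_{00}(1)=\kappa$ and $\Theta_{00}'(1)=1-2\kappa-\theta^\top h_1$.

With $\|z\|^2=z^\top H_0^{-1}z$, define
$$
n_i=(\alpha_i^4+\|z_i\|^4)^{1/4},\qquad \beta_i=\frac{\|z_i\|}{n_i},\qquad P_i=\frac{\alpha_i^2}{|\alpha|^2},\qquad \bar q=2\kappa^2c_p\asymp q .
$$
Thus $n_i$ measures the size of a unit, $\beta_i$ its misalignment, and $P_i$ its share.

We have $|\alpha|^2=1+|Zh|^2$. Inverting $\Theta$ gives
$$
s_i=\alpha_i\theta+H_0^{-1}z_i+O(\varepsilon n_i),\qquad
|v_i^2-P_i|+|G_{ii}-P_i|=O\big(n_i^2(\beta_i+\varepsilon)\big). \tag{17}
$$
By Cauchy–Schwarz, $\sum_in_i^2(\beta_i+\varepsilon)=O(\varepsilon)$. Hence
$$
\mathcal I=\sum_iP_i^2+O(\varepsilon),\qquad \sum_i|\Pi_i-P_i|=O(\varepsilon). \tag{18}
$$
Since $f$ is Lipschitz, (11) and (17) also give
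$$
\kappa^2D_i=\bar qf(P_i)+O\big(qn_i^2(\beta_i+\varepsilon)\big). \tag{19}
$$

**Lemma D.1 (Reduced dynamics).** *There is a positive scalar semimartingale $\mathscr E$ such that $d^\circ\xi_i:=\mathscr E\,d(\xi_i/\mathscr E)$ satisfies*
$$
\begin{aligned}
d^\circ\alpha_i={}&\big[-\bar q(K-1)f(P_i)\alpha_i+O(\varepsilon^2\|z_i\|+q\varepsilon n_i)\big]dt\\
&+(\kappa+O(\varepsilon))\,d\delta_i+\sum_jO(\|z_i\|)\,d\delta_j .
\end{aligned}
$$
*The differential $d^\circ z_i$ has drift $-H_0\Sigma z_i+O(\varepsilon\|z_i\|+\varepsilon^2n_i)$ and quadratic-variation rate $O(qn_i^2)$.*

For functions invariant under a common rescaling of all $\xi_i$, Itô's formula holds with $d^\circ$ in place of $d$. We apply the lemma only to such functions.

*Proof.* *The label-noise flow.* Let dots denote derivatives along $\dot w_i=Aw_i$. Then $\dot\varrho=\theta^\top\mu/\varrho-\varrho$. Since $H=\varrho^2I+\theta\theta^\top/\varrho^2+Z^\top Z$, the definition of $\mu$ reads
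$$
\mu=\Sigma\theta/\varrho^2-\dot\varrho\,\theta/\varrho^3-Z^\top Z\mu/\varrho^2 .
$$
Solving these two equations gives
$$
\dot\varrho=-4\kappa(\varrho-1)+O(\varepsilon^2),\qquad
\mu=\Sigma\theta+(\varrho-1)(4\kappa\theta-2\Sigma\theta)+O(\varepsilon^2).
$$
Direct differentiation gives
$$
\frac{d}{dt}\frac{v_i}{\varrho}=\frac{\mu^\top z_i}{\varrho},\qquad
\dot z_i=-\Big(\Sigma+\frac{\theta\mu^\top}{\varrho^2}\Big)z_i-\frac{v_iZ^\top Z\mu}{\varrho^2}.
$$
Therefore $\dot\alpha_i=z_i^\top[\Theta_{00}\mu-\Sigma h+\dot\varrho h_1]+O(\varepsilon^2)v_i$. In the bracket, the constant term is $\kappa\Sigma\theta-\kappa\Sigma\theta=0$. The coefficient of $\varrho-1$ vanishes by (15). Thus $\dot\xi_i=\widehat A\xi_i$, with the common matrix
$$
\widehat A=\begin{pmatrix}0&0\\0&-H_0\Sigma+O(\varepsilon)\end{pmatrix}+O(\varepsilon^2).
$$

*The rounding terms.* The martingale part of $\varrho$ is $\sum_j\varrho_j\,d\delta_j$, where
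$$
\varrho_j=(v_j-\theta^\top H^{-1}s_j)/\varrho=\kappa\alpha_j+O(\varepsilon).
$$
Its drift is $\dot\varrho+O(q)$, because $\sum_jD_j=O(q)$. Itô's formula and (10) give
$$
d\xi_i=d\Lambda\,\xi_i+\Theta e_0\,d\delta_i+\big[\varrho_iD_i\Theta'e_0-\Theta\big(2\gamma\sigma^{-2}m_p(G_{ii})v_i,\,D_iH^{-1}s_i\big)\big]dt,
$$
where the matrix process $\Lambda$ is common to all units:
$$
d\Lambda=(\widehat A+O(q))\,dt+\sum_j\Lambda_j\,d\delta_j,\qquad
\Lambda_j=\big(\varrho_j\Theta'-\Theta X(H^{-1}s_j)\big)\Theta^{-1}.
$$
At $\varrho=1$, the first row of $\Theta$ is $\kappa(1,\theta)$ and the first column of $\Theta^{-1}$ is $(1,\theta)$. Using $\kappa\chi=1-\kappa$,
$$
(\Lambda_j)_{00}=[\kappa(1-2\kappa)-2\kappa^2\chi]\alpha_j+O(\varepsilon)=-\kappa\alpha_j+O(\varepsilon).
$$

*Removing the common factor.* Let $\mathscr E$ be the stochastic exponential of $\Lambda_{00}$. Then
$$
d^\circ\xi_i=d\xi_i-\xi_i\,d\Lambda_{00}-d\Big\langle\xi_i-\int\xi_i\,d\Lambda_{00},\ \Lambda_{00}\Big\rangle .
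$$
This cancels the term $\alpha_i\,d\Lambda_{00}$. Apart from $O(\varepsilon^2\|z_i\|+\varepsilon D_i)$, the remaining drift of $\alpha_i$ is $D_i\alpha_i$ times
$$
\kappa(1-2\kappa-\theta^\top h_1)-\big(\kappa\gamma/\sigma^2+\kappa^2\chi\big)+\kappa^2 .
$$
The first two terms come from the square bracket in $d\xi_i$, and the third from the covariation. By (16), their sum is $-\kappa^2(K-1)$. Equation (19) now gives the stated drift. The other claims follow from the displayed equations, $\Lambda_j=O(1)$ and $D_i=O(qn_i^2)$. ∎

Define $Y_i=\log(n_i^2/|\alpha|^2)$ and $\omega_i=f(P_i)/P_i$, with $\omega_i=1$ if $P_i=0$. Put
$$
\Psi_i=2K\sum_jP_jf(P_j)-\sum_jf(P_j)-\omega_i-2(K-1)f(P_i).
$$

**Lemma D.2 (Logarithmic shares).** *The quadratic-variation rate of $Y_i$ is $O(q)$, and*
$$
-C\beta_i^4-O(\varepsilon^{8/3})\le\mathcal LY_i-\bar q\Psi_i\le O(\varepsilon^{8/3}).
$$

*Proof.* For $\ell=\frac12\log(\alpha^4+\|z\|^4)=\log n^2$,
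$$
\partial_\alpha\ell=\frac{2\alpha^3}{n^4},\qquad
\partial_\alpha^2\ell=\frac{6\alpha^2}{n^4}-\frac{8\alpha^6}{n^8},\qquad
\nabla_z\ell=\frac{2\|z\|^2H_0^{-1}z}{n^4}.
$$
Second derivatives involving $z$ are bounded by $C\beta^2/n^2$. Use Lemma D.1, (19), $\alpha_i^4/n_i^4=1-\beta_i^4$ and $q\le\varepsilon^2$. The $d^\circ$-drift of $\log n_i^2$ is
$$
-\bar q[\omega_i+2(K-1)f(P_i)]-\frac{2\|z_i\|^2z_i^\top\Sigma z_i}{n_i^4}+O(\varepsilon\beta_i^3+\varepsilon^2\beta_i+\varepsilon^3).
$$
The $d^\circ$-martingale part of $\frac12|\alpha|^2$ is $\sum_j(\kappa\alpha_j+O(\varepsilon))\,d\delta_j$. Hence the $d^\circ$-drift of $\log|\alpha|^2$ is
$$
\bar q\Big[\sum_jf(P_j)-2K\sum_jP_jf(P_j)\Big]+O(\varepsilon^3).
$$
Subtract the two drifts. The fraction above lies between $c\beta_i^4$ and $C\beta_i^4$. By Young's inequality, the error terms are at most $c\beta_i^4+O(\varepsilon^{8/3})$. Both logarithms have quadratic-variation rate $O(q)$ by Lemma D.1. ∎

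### D.2 Every unit is usually aligned

Lemma C.1 controls $\sum_i|z_i|^2$, which says nothing about the direction of a very small unit. The next lemma supplies that control.

**Lemma D.3.** *For every $i$, almost surely, $\limsup_t\mathcal A_t\beta_i^4\le Cq^{4/3}$.*

*Proof.* Drop the index $i$. Set $\tau=\alpha/\|z\|$ and $\mathsf x=\tau^2+C_1q$, with $C_1\ge1$ chosen below. Let
$$
V=\psi(\mathsf x),\qquad \psi(\mathsf x)=\log(1+\mathsf x^{-2}).
$$
This is a smooth, nonnegative, scale-invariant function of $\xi\ne0$. We have $\psi'=-2/[\mathsf x(1+\mathsf x^2)]$ and $0\le\psi''\le3|\psi'|/\mathsf x$. By Lemma D.1, $\mathcal LV=O(q^{-1})$ everywhere, and the quadratic-variation rate of $V$ is $O(1)$.

Now suppose $\varepsilon\le q^{1/3}$, so that $|W|\le C$.

*Case $|\tau|\le1$.* Lemma D.1 shows that $\tau$ has drift $\lambda\tau+O(q^{2/3})$, where $\lambda=z^\top\Sigma z/\|z\|^2+O(\varepsilon)\ge c$. Its quadratic-variation rate $\mathsf a$ is at most $Cq$.

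If $|\tau|$ is below a small constant, (17) gives $|s_i|\ge c\|z\|$. The coefficient of $d\delta_i$ in $d^\circ\alpha$ is at least $\kappa/2$, so $d^\circ\alpha/\|z\|$ has quadratic-variation rate at least $cq$. The martingale term coming from the denominator of $\tau$ has rate at most $Cq\tau^2$. Hence $\mathsf a\ge cq$ for $|\tau|$ below a small constant.

Choose $C_1$ so that $6\mathsf a/\mathsf x\le\lambda$. For small $q$, we then have $\lambda\tau^2+\mathsf a\ge c\mathsf x$ throughout this case. Also $|\tau|q^{2/3}\le q^{1/6}\mathsf x$. Therefore
$$
\mathcal LV\le-|\psi'|\Big[2\lambda\tau^2+\mathsf a-\frac{6\mathsf a\tau^2}{\mathsf x}-C|\tau|q^{2/3}\Big]\le-c|\psi'|\mathsf x\le-c'.
$$

*Case $|\tau|\ge1$.* The variable $\mathsf y=\|z\|^2/\alpha^2\le1$ has drift at most $-c\mathsf y+Cq^{2/3}$ and quadratic-variation rate at most $Cq\mathsf y$. As a function of $\mathsf y$, $V$ has derivative comparable to $\mathsf y$ and bounded second derivative. Hence
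$$
\mathcal LV\le-c\mathsf y^2+Cq^{2/3}\mathsf y\le-c'\beta^4+Cq^{4/3}.
$$

The indicator of $\{\varepsilon>q^{1/3}\}$ is at most $\varepsilon^{14}q^{-14/3}$. Thus, everywhere,
$$
\mathcal LV\le-c\beta^4+Cq^{4/3}+q^{-17/3}\,O(\varepsilon^{14}).
$$
Apply (13) and Lemma C.1, noting that $7-17/3=4/3$. ∎

### D.3 Proof of Theorem 2

Write $\mathcal S=\sum_jf(P_j)$ and
$$
R=\sum_j\Big(P_j-\frac1M\Big)\big(f(P_j)-f(1/M)\big).
$$
By Lemma B.1, $\mathcal S$ and $\omega_i$ lie in $[1-\iota_0,1+\iota_0]$, and
$$
(1-\iota_1)\Big(\sum_jP_j^2-\frac1M\Big)\le R\le(1+\iota_1)\Big(\sum_jP_j^2-\frac1M\Big). \tag{20}
$$
Rearranging the definition of $\Psi_i$ gives
$$
\Psi_i=2KR-\Big(1-\frac2M\Big)\mathcal S-\omega_i-2(K-1)\Big(f(P_i)-\frac{\mathcal S}M\Big). \tag{21}
$$

*Upper bound.* We have $Y_i\le\log O(1)$, and $J(W(t))$ grows at most linearly. Hence $\limsup_tY_i(t)/t\le0$, and so $\limsup_t\mathcal A_t\mathcal LY_i\le0$. Average over $i$, which cancels the last term of (21). Lemmas C.1, D.2 and D.3 give
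$$
\limsup_tK\mathcal A_tR\le(1+\iota_0)(1-1/M)+Cq^{1/3}. \tag{22}
$$

*Lower bound.* For $0<\vartheta\le1$, let $F=\vartheta^{-1}\log\sum_ie^{\vartheta Y_i}$. Since $e^{Y_i}\ge P_i$, we have $F\ge0$. With $\mathsf w_i=n_i^{2\vartheta}/\sum_jn_j^{2\vartheta}$, Itô's formula gives
$$
\mathcal LF=\sum_i\mathsf w_i\,\mathcal LY_i+O(\vartheta q).
$$
Both $\mathsf w_i$ and $f(n_i^2)$ increase with $n_i$, and $f(n_i^2)=f(P_i)+O(\varepsilon^2)$. Chebyshev's sum inequality therefore gives $\sum_i\mathsf w_if(P_i)\ge\mathcal S/M-O(\varepsilon^2)$. Using $K\ge1$, (21) and Lemma D.2,
$$
\mathcal LF\le2\bar q\big[KR-(1-\iota_0)(1-1/M)\big]+O(\varepsilon^{8/3}+\vartheta q). \tag{23}
$$
Taking $\vartheta=q^{1/3}$ and applying (13) yields
$$
\liminf_tK\mathcal A_tR\ge(1-\iota_0)(1-1/M)-Cq^{1/3}. \tag{24}
$$

*Conclusion.* By Lemma C.1 and Cauchy–Schwarz, the errors in (18) have long-run average at most $C\sqrt q$. Combine this with (20), (22) and (24). Every limit point of $\mathcal A_t\mathcal I-1/M$ lies within $Cq^{1/3}$ of the interval
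$$
\frac{1-1/M}{K}\left[\frac{1-\iota_0}{1+\iota_1},\ \frac{1+\iota_0}{1-\iota_1}\right]. \tag{25}
$$
The bracket lies inside $[0.974,1.027]$. Since $(1-1/M)/K\ge c$, condition (4) gives (7).

For the finite-time claim, note that $\mathbb EF(W(0))\le\vartheta^{-1}\log M+C$. The expectation form of (13), applied to (23), gives
$$
K\,\mathbb E\mathcal A_tR\ge(1-\iota_0)(1-1/M)-C\Big(q^{1/3}+\vartheta+\frac{\log M}{\vartheta qt}\Big).
$$
Choose $\vartheta$ to be a small constant and $t\ge Cq^{-1}\log M$, and use (18) and (20) again. By (18), all these arguments also apply to $\sum_i\Pi_i^2$. ∎

### D.4 Proof of Theorem 3

With randomized scale, the preceding proofs apply with $\nu_p(x)=c_px^2$ and $f(g)=g$. Equation (25) with $\iota_0=\iota_1=0$ proves the first claim.

Now fix $M$. Let $\mathcal L_*$ be the generator of the shares $P_i=\mathsf z_i^2/|\mathsf z|^2$ when
$$
d\mathsf z_i=\mathsf z_i\big(d\mathsf B_i-(K-1)P_i\,dt\big).
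$$
This is a diffusion on the closed simplex with polynomial coefficients. For each monomial $\varphi$, Lemma D.1 and (19) give $\mathcal L\varphi(P)=\bar q\mathcal L_*\varphi(P)+O(\varepsilon^3)$, with constants that may now depend on $M$ and $\varphi$.

Apply (13) to $1\pm\varphi(P)$, and use Lemma C.1, (22) and (24). Almost surely, every limit point $\nu$ of the occupation measures of $P$ satisfies
$$
\Big|\int\mathcal L_*\varphi\,d\nu\Big|\le C_{M,\varphi}\sqrt q,\qquad
\Big|\int\sum_iP_i^2\,d\nu-\frac{1+(K-1)/M}{K}\Big|\le Cq^{1/3}. \tag{26}
$$
These constraints are deterministic. By compactness and (18), it suffices to show that at $q=0$ their only solution is the stated Dirichlet law.

Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17) shows that a probability measure with $\int\mathcal L_*\varphi\,d\nu=0$ for all polynomials is stationary. Each open face of the simplex is invariant. On a face with $k$ positive coordinates, $\mathsf y_i=\log\mathsf z_i^2$ satisfies, modulo common shifts,
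$$
d\mathsf y=-\nabla\mathcal V\,dt+2\,d\mathsf B,\qquad
\mathcal V=2(K-1)\Big(\log\sum_je^{\mathsf y_j}-\frac1k\sum_j\mathsf y_j\Big).
$$
Since $d\ge2$, we have $\chi>1$, and hence $K>1$ by (6). The unique invariant probability density on this face is therefore proportional to $e^{-\mathcal V/2}=\prod_jP_j^{(K-1)/k}$. Lebesgue measure in $\mathsf y$ corresponds to $\prod_jP_j^{-1}dP$, so this is the symmetric Dirichlet law with parameter $(K-1)/k$.

Thus $\nu$ is a mixture of these laws over faces. On a face of size $k$, the mean of $\sum_jP_j^2$ is $[1+(K-1)/k]/K$, which is strictly decreasing in $k$. The second constraint in (26) forces all the mass onto $k=M$. ∎

### D.5 Proof of Proposition 4

In the exact mode, $\dot W=-\frac12\nabla_\Gamma U$. By (14), both $U$ and the speed decay exponentially. Hence $W(t)$ converges to a point $(\mathbf u,\mathbf u\theta^\top)$ with $|\mathbf u|=1$, where $\mathcal I=\sum_i\mathbf u_i^4$. The dynamics commute with rotations of the hidden layer, and the law of $W_0$ is rotation invariant. So $\mathbf u$ is uniform, and $\mathbb E\sum_i\mathbf u_i^4=3/(M+2)$.

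In the forward-only mode, (8) multiplies $W$ on the right at every step. The columns of $W$ therefore stay in the column space of $S_0$, and the same holds in the limit. Let $\ell_i$ be the diagonal entries of the orthogonal projector onto that space. Then $|w_i|^2\le\ell_i|W|^2$, so (12) and (13) give
$$
\limsup_t\mathcal A_t\mathcal I\le C\sum_i\ell_i^2 .
$$
For $M>d$, we have $\ell_i\sim\operatorname{Beta}(d/2,(M-d)/2)$, and so $\mathbb E\sum_i\ell_i^2=d(d+2)/(M+2)$. For $M\le d$, the sum equals $M$, which is at most the same expression. Since $d\le\|\Sigma^{-1}\|\le\mathcal N$, the bound $C/M$ follows. ∎
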